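# Tight Lower Bounds for Complementarity Reformulations of Block Vanishing Constraint Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Niederer, Hansknecht, Potschka and Kostina left open whether blocks of vanishing constraints can be rewritten as complementarity constraints without enlarging the problem or requiring further stationarity concepts. We prove lower bounds for smooth reformulations that are built independently of the objective and whose auxiliary variables can be chosen locally bounded.

Let BVC-LICQ hold at a point with $\beta\ge1$ bi-active constraints outside the vanished blocks. Suppose that a reformulation keeps the objective, has local error bounds, and maps B-stationary points to strongly stationary points and M-stationary points to weakly stationary points. Then it needs $\beta$ complementarity pairs and $\beta$ variables beyond the local dimension of the feasible set, and it violates MPCC-MFCQ. If a penalty may be added to the objective, the bound on the variables persists, provided that the constraints are affine or satisfy MPCC-LICQ, the optimal auxiliary variables are unique, and quadratic growth is inherited.

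In both settings the worst case is exactly one additional variable per vanishing constraint. If growth of any order above two is accepted, one variable suffices for a model block of any size.

## 1 Introduction

In this paper we ask how large a complementarity reformulation of a *Mathematical Program with Blocks of Vanishing Constraints* (MPBVC) has to be. Such a program [1] reads

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad & g(x)=0,\quad h(x)\ge0,\\
& H_i(x)\ge0,\quad G_{ij}(x)H_i(x)\ge0,\qquad i\le n_H,\ j\le n_G,
\end{aligned}
\tag{MPBVC}
$$

with $C^2$ data and $n_g$ equations. Block size $n_G=1$ gives the vanishing constraint programs of Achtziger and Kanzow [2].

Niederer, Hansknecht, Potschka and Kostina [3] show that a linear independence condition, BVC-LICQ, implies Guignard's constraint qualification, and they propose a gradient flow method that works directly on the blocks. An alternative would be to pass to a *Mathematical Program with Complementarity Constraints* (MPCC). They leave open whether this is possible without a larger problem or additional stationarity concepts.

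The obvious candidate is the slack reformulation of [2, Lemma 1], with the slack shared within each block:

$$
0\le H_i(x)\perp s_i\ge0,\qquad G_{ij}(x)+s_i\ge0. \tag{1}
$$

It is small, but a positive slack can lock $H_i$ at zero. For example, take one block whose functions are coordinates, and let $f=(H-1)^2+\sum_j(G_j-1)^2$. The point $H=0$, $G_j=1$, $s=1$ is then a local minimizer under (1). For the original problem it is not even weakly stationary.

Artificial solutions caused by auxiliary variables are analyzed by Benko and Mehlitz [4]. Levin, Kileel and Boumal [5] characterize the parametrizations by smooth manifolds that avoid them for all objectives, and we adopt their objective-independent viewpoint. Size bounds are known for mixed-integer and extended formulations of unions of convex sets [6, 7, 8]. These concern the represented set and not its stationary points, and a block is a union of only two convex sets. We are not aware of an earlier size bound for the present question. Both of our size bounds use averages of lifted points, an idea related to the midpoint lemma of Lubin, Vielma and Zadik [8].

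Our results, all under BVC-LICQ, are arranged as follows.

- Section 2 defines reformulations, an error bound property (E), and two stationarity properties (S) and (M).
- Section 3 treats reformulations that keep the objective. Under (E), (S) and (M), every bi-active constraint outside the vanished blocks costs one pair and one variable (Theorem 4). If there is such a constraint, (S) alone excludes MPCC-MFCQ (Theorem 6).
- Section 4 allows a penalty term. The bound on the variables survives for affine or MPCC-LICQ constraints, given continuous optimal auxiliary variables and quadratic growth (Theorem 7).
- Section 5 attains the worst-case bounds.
- Section 6 shows that none of (E), (S), (M) can be dropped and that the growth exponent two is sharp.

**Notation.** Let $X$ be the feasible set of (MPBVC) and let $x\in X$. Block $i$ is *vanished* if some $G_{ij}(x)<0$. It is *undecided* if $H_i(x)=0$ and it is not vanished. We set

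$$
\begin{aligned}
\mathcal B(x)&:=\{(i,j)\mid i\text{ is undecided and }G_{ij}(x)=0\},\qquad \beta(x):=\#\mathcal B(x),\\
D(x)&:=n-n_g-\#\{\text{vanished blocks}\}.
\end{aligned}
$$

A function is *active* where it is zero. *BVC-LICQ* [1, 3] requires the active components of $g,h,H,G$ to have linearly independent gradients. We write $\mathcal T(Z,z)$ for the tangent cone, $\mathcal N(Z,z)$ for the limiting normal cone [9], $F'$ for a Jacobian, and $\mathbf 1$ for the all-ones vector.

In the *model instance*, $g$ and $h$ are absent, $n=n_H(n_G+1)$, and the $H_i$ and $G_{ij}$ are the coordinates of $x$.

## 2 Reformulations and Stationarity

A point $x\in X$ is *weakly stationary* if

$$
\nabla f(x)=g'(x)^T\mu^g+h'(x)^T\mu^h+H'(x)^T\mu^H+G'(x)^T\mu^G,
$$

where inactive functions have zero multipliers, $\mu^h\ge0$, $\mu^G\ge0$, and $\mu^H_i\ge0$ whenever $G_{ij}(x)>0$ for all $j$. It is *strongly stationary* if, in addition, $\mu^G_{ij}=0$ whenever $H_i(x)=0$, and $\mu_i^H\ge0$ for all undecided blocks. Under BVC-LICQ the multipliers are unique.

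The following local description is standard. Its last assertion is also contained in [3].

**Lemma 1.** Let BVC-LICQ hold at $x^\star\in X$. Then it holds at all nearby feasible points. There is a $C^2$ chart centered at $x^\star$ in which the active functions are coordinates and $X$ agrees locally with the cone $V$ given by

- $g=0$, and $h_l\ge0$ for active $h_l$;
- $G_{ij}\ge0$ for active $G_{ij}$ with $H_i(x^\star)>0$;
- $H_i=0$ for vanished blocks;
- $H_i\ge0$ for undecided blocks, and $G_{ij}H_i\ge0$ for $(i,j)\in\mathcal B(x^\star)$.

If $\nabla f(x^\star)^Td\ge0$ on $\mathcal T(X,x^\star)$, then $x^\star$ is strongly stationary.

*Proof.* Inactive functions keep their signs near $x^\star$, and the inverse function theorem provides the chart. Testing $\nabla f$ with the signed coordinate vectors contained in $V$ gives the sign conditions of strong stationarity. ∎

The cone $V$ has dimension $D(x^\star)$. It contains the $\beta(x^\star)$-dimensional subspace $W$ spanned by the coordinate vectors indexed by $\mathcal B(x^\star)$.

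**Definition 1.** A *reformulation* is a problem

$$
\min_{z\in Z}\ F(z):=f(\pi(z))+\vartheta(z),\qquad
Z:=\{z\in\mathbb R^N\mid e(z)=0,\ c(z)\ge0,\ 0\le a(z)\perp b(z)\ge0\},
$$

with $n_P$ pairs $(a_p,b_p)$. The maps $e,c,a,b,\pi,\vartheta$ are $C^2$ and do not depend on $f$. We require $\pi(Z)=X$ and $\vartheta\ge0$ on $Z$. Every compact subset of $X$ must be the image of a compact subset of $\{z\in Z\mid\vartheta(z)=0\}$. The reformulation is *pure* if $\vartheta\equiv0$.

A point $z\in Z$ is *B-stationary* if $\nabla F(z)^Td\ge0$ on $\mathcal T(Z,z)$. It is *limiting stationary* if $-\nabla F(z)\in\mathcal N(Z,z)$, which is a weaker condition. It is *M-stationary* if $\nabla F(z)$ is a linear combination of the active constraint gradients such that the multipliers of $c$ are nonnegative and, in each pair, both multipliers are positive or one is zero.

*MPCC-LICQ* and *MPCC-MFCQ* mean LICQ and MFCQ for the program in which all active members of pairs are treated as equations [10].

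**Definition 2.** We consider three properties of a reformulation.

- **(E)** Near every point of $Z$, the distance $\operatorname{dist}(\cdot,Z)$ is bounded by a multiple of $\operatorname{res}:=\|e\|+\|\min(c,0)\|+\|\min(a,b)\|$.
- **(S)** For every $f$, the map $\pi$ sends B-stationary points to strongly stationary points.
- **(M)** For every $f$, the map $\pi$ sends limiting stationary points to weakly stationary points.

Property (E) holds for affine constraints [11] and under MPCC-MFCQ [9, Theorem 9.43]. Under (E), limiting stationary points are M-stationary [12, Theorem 4.1]. In that case (M) holds as soon as all M-stationary points have weakly stationary images.

## 3 Lower Bounds for Pure Reformulations

Throughout this section the reformulation is pure.

### 3.1 Opening Blocks and Raising Vanishing Constraints

Applying (S) to $f=-H_i$ gives the following *opening property*.

**(O)** If $z\in Z$, BVC-LICQ holds at $\pi(z)$, and block $i$ is undecided there, then $\nabla(H_i\circ\pi)(z)^Tu>0$ for some $u\in\mathcal T(Z,z)$.

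Property (M) lets us raise vanishing constraints at a linear rate. For an index set $J$ we write $\gamma_J:=(G_{ij}\circ\pi)_{(i,j)\in J}$.

**Lemma 2.** Assume (M). Let $z\in Z$, let BVC-LICQ hold at $\pi(z)$, and let $\emptyset\ne J\subseteq\mathcal B(\pi(z))$. There is $\kappa\ge1$ with the following property. For all $y\in Z$ near $z$, all small $s\ge0$, and all $q$ with $\kappa\|q\|_\infty\le s$, some $y'\in Z$ satisfies

$$
\gamma_J(y')=\gamma_J(y)+q+s\mathbf 1,\qquad\|y'-y\|\le2\kappa s.
$$

*Proof.* We use the Mordukhovich criterion [9, Theorem 9.43] in the following form. Let $C$ be closed, let $\Psi$ be $C^1$, and suppose that $-\Psi'(\bar w)^T\mu\in\mathcal N(C,\bar w)$ only for $\mu=0$. Then, uniformly for $w\in C$ near $\bar w$ and small $q$, the equation $\Psi(w')=\Psi(w)+q$ has a solution $w'\in C$ with $\|w'-w\|=O(\|q\|)$.

Take $\Psi(y,\tau):=\gamma_J(y)-\tau\mathbf 1$ on $Z\times\mathbb R_+$ at $(z,0)$. The inclusion reads

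$$
-\gamma_J'(z)^T\mu\in\mathcal N(Z,z),\qquad \mathbf 1^T\mu\le0.
$$

Property (M) for $f=\sum_J\mu_{ij}G_{ij}$ gives $\mu\ge0$, hence $\mu=0$. So there is $\kappa\ge1$ such that, for $y\in Z$ near $z$ and small $q$, we find $y_0\in Z$ and $\tau_0\ge0$ with

$$
\gamma_J(y_0)=\gamma_J(y)+q+\tau_0\mathbf 1,\qquad\|y_0-y\|+\tau_0\le\kappa\|q\|_\infty. \tag{2}
$$

In particular $\tau_0\le s$. Consider the numbers $\tau\in[\tau_0,s]$ for which some $y'\in Z$ satisfies $\gamma_J(y')=\gamma_J(y)+q+\tau\mathbf 1$ and $\|y'-y_0\|\le\kappa(\tau-\tau_0)$. They form a nonempty compact set. If its maximum were below $s$, applying (2) at $y'$ to a small positive multiple of $\mathbf 1$ would give a larger element. Thus $s$ belongs to the set, and $\|y'-y\|\le s+\kappa s$. ∎

### 3.2 Counting Pairs and Variables

Fix $x^\star\in X$ satisfying BVC-LICQ and put $\mathcal B:=\mathcal B(x^\star)$. Choose an open neighborhood $U$ of $x^\star$ in which inactive functions keep their signs and BVC-LICQ holds at all feasible points.

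For $J\subseteq\mathcal B$, let $S_J$ consist of the points $z\in Z$ such that

- $\pi(z)\in U$, $\gamma_J(z)=0$ and $\gamma_{\mathcal B\setminus J}(z)>0$;
- $z$ is a limit of points $w^k\in Z$ with $\gamma_J(w^k)=-t_k\mathbf 1$ and $t_k>0$.

A block that meets $J$ is vanished at $\pi(w^k)$, and therefore undecided at $\pi(z)$. Hence $J\subseteq\mathcal B(\pi(z))$.

We will walk from $S_{\mathcal B}$ to $S_\emptyset$. Each step releases at most one index and turns a new pair into an equation that is independent of the previous ones.

**Lemma 3.** Assume (E), (M) and (O). Let $J\ne\emptyset$ and $z\in S_J$, and let $\Phi$ be a $C^1$ map that vanishes on $Z$ near $z$. Put

$$
L:=\ker\Phi'(z),\qquad S:=S_J\cup\bigcup_{\iota\in J}S_{J\setminus\{\iota\}}.
$$

Then every neighborhood of $z$ contains a point of $S$ at which one member of some pair is positive, while the other member $\varphi$ satisfies $\nabla\varphi(z)\notin L^\perp$.

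*Proof.* Suppose that some neighborhood contains no such point.

**Step 1: rescaling.** Take $w^k\to z$ and $t_k\to0$ from the definition of $S_J$. After passing to a subsequence, $\varphi(w^k)/t_k$ converges to some $\varphi^0\in[0,\infty]$ for every component $\varphi$ of $c,a,b$. Put

$$
\hat\varphi(d):=\varphi^0+\nabla\varphi(z)^Td,\qquad\hat\gamma(d):=-\mathbf 1+\gamma_J'(z)d.
$$

If $d^k\to d$, then $\varphi(w^k+t_kd^k)/t_k\to\hat\varphi(d)$, and likewise for $\gamma_J$. Define

$$
T:=\{d\mid e'(z)d=0,\ \hat c(d)\ge0,\ \min(\hat a(d),\hat b(d))=0\}.
$$

For $y^k\in Z$, every cluster point of $(y^k-w^k)/t_k$ lies in $T$. Conversely, $d\in T$ gives $\operatorname{res}(w^k+t_kd)=o(t_k)$, so (E) provides

$$
y^k\in Z\quad\text{with}\quad(y^k-w^k)/t_k\to d. \tag{3}
$$

In particular $0\in T\subseteq L$.

**Step 2: central points.** Call pair $p$ *settled* if $\hat a_p$ or $\hat b_p$ vanishes identically on $L$. Call $d\in T$ *central* if $\hat a_p(d)=\hat b_p(d)=0$ for all unsettled pairs. The central points form a closed convex set. Moreover, $T$ contains the segment from a central point to any point of $T$.

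If $y^k\in S$, then every cluster point $d$ of $(y^k-w^k)/t_k$ is central. To see this, suppose for instance that $\hat a_p(d)>0$. Then $a_p(y^k)>0$ for infinitely many $k$, so $\nabla b_p(z)\in L^\perp$ by our assumption. Since $\hat b_p(d)=0$ and $d\in L$, the pair is settled.

**Step 3: the origin is central.** Take $\kappa$ from Lemma 2. Let $d\in T$ satisfy $\hat\gamma(d)=-\rho\mathbf 1$ with $\rho>0$. Let $q$ be zero or $\rho/(2\kappa)$ times a coordinate vector. We claim that there is a central point $d'$ with

$$
\hat\gamma(d')=q,\qquad\|d'-d\|\le2\kappa\rho. \tag{4}
$$

The points in (3) satisfy $\gamma_J(y^k)=-\rho t_k\mathbf 1+r^k$ with $r^k=o(t_k)$. For large $k$ and $0<\varepsilon<\rho t_k/4$, apply Lemma 2 at $y^k$ with $s=\rho t_k-\varepsilon$ and the vector $t_kq-r^k$. This yields points of $Z$ within distance $2\kappa\rho t_k$ of $y^k$ at which $\gamma_J=t_kq-\varepsilon\mathbf 1$.

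As $\varepsilon\downarrow0$, these points cluster at some $\tilde y^k$. It lies in $S_J$ if $q=0$, and in $S_{J\setminus\{\iota\}}$ if $q_\iota>0$. By Step 2, a cluster point of $(\tilde y^k-w^k)/t_k$ is central, and it satisfies (4).

Apply (4) with $d=0$ to every coordinate vector and average the results. We obtain a central point $\bar d$ with $\hat\gamma(\bar d)=\alpha\mathbf 1$ for some $\alpha>0$. For $\lambda\in[0,1]$ we have

$$
\lambda\bar d\in T,\qquad\hat\gamma(\lambda\bar d)=(\lambda(1+\alpha)-1)\mathbf 1.
$$

Let $\lambda$ increase to $\lambda_0:=1/(1+\alpha)$. Then (4) with $d=\lambda\bar d$ and $q=0$ gives central points converging to $\lambda_0\bar d$, so this point is central too.

The affine functions $\hat a_p,\hat b_p$ of an unsettled pair thus vanish at $\bar d$ and at $\lambda_0\bar d$, and hence at $0$. This means $a_p^0=b_p^0=0$, which also forces $a_p(z)=b_p(z)=0$.

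**Step 4: opening a vanished block.** Let block $i$ meet $J$, and take $u\in\mathcal T(Z,z)\subseteq L$ from (O). Then $\varepsilon u\in T$ for every $\varepsilon>0$, for the following reasons.

- We have $e'(z)u=0$.
- Every component $\varphi$ of $c,a,b$ has $\varphi^0=\infty$ if it is inactive at $z$, and $\nabla\varphi(z)^Tu\ge0$ otherwise.
- Settled pairs are complementary because $u\in L$.
- Unsettled pairs are complementary by Step 3, since $u$ is tangent to $Z$.

Take $y^k$ from (3) for $d=\varepsilon u$ with small $\varepsilon$. Since $H_i(\pi(w^k))=0$, we get $H_i(\pi(y^k))>0$ and $\gamma_J(y^k)<0$ for large $k$. This contradicts $\pi(y^k)\in X$. ∎

**Theorem 4.** Let BVC-LICQ hold at $x^\star\in X$. Let a pure reformulation satisfy (E), (M) and (S), where (S) may be weakened to (O). Then, for some $z^\star\in Z$ with $\pi(z^\star)=x^\star$,

$$
n_P\ge\beta(x^\star),\qquad N\ge D(x^\star)+\beta(x^\star)+\operatorname{rank}e'(z^\star).
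$$

*Proof.* In the chart of Lemma 1, the points $-t\mathbf 1\in W$ are feasible for small $t>0$. They have bounded preimages, so $S_{\mathcal B}$ contains a preimage $z_0=z^\star$ of $x^\star$. Let $\Phi_0$ be a maximal set of components of $e$ with independent gradients at $z_0$.

We construct points $z_l\in S_{J_l}$ with $\#J_l\ge\beta(x^\star)-l$, and maps $\Phi_l$ such that $\Phi_l'(z_l)$ has full row rank. The map $\Phi_l$ consists of $\Phi_0$ and members of $l$ distinct pairs whose partners are positive at $z_l$. It therefore vanishes on $Z$ near $z_l$.

Suppose that $J_l\ne\emptyset$. Since there are finitely many pairs, Lemma 3 provides one member $\varphi$ that works at points arbitrarily close to $z_l$. Choose such a point $z_{l+1}$ so close that the earlier partners stay positive and the gradients of $\Phi_{l+1}:=(\Phi_l,\varphi)$ stay independent. The pair is new, because otherwise $\varphi$ would be a component of $\Phi_l$.

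The construction must stop at some $l\le n_P$, and then $J_l=\emptyset$. Hence $n_P\ge l\ge\beta(x^\star)$.

Now put $z:=z_l$ and $L:=\ker\Phi_l'(z)\supseteq\mathcal T(Z,z)$. Let $v$ be orthogonal to $\pi'(z)L$. Then $z$ is B-stationary for both objectives $f(x)=\pm v^Tx$, and by (M) the point $\pi(z)$ is weakly stationary for both. As multipliers are unique, all sign-constrained multipliers are zero.

At $\pi(z)$, all $G_{ij}$ are positive in the blocks that were undecided at $x^\star$. So $v$ is a combination of the gradients of $g$ and of the $H_i$ of the blocks vanished at $x^\star$. This gives $\dim\pi'(z)L\ge D(x^\star)$. The assertion follows from $\dim L=N-\operatorname{rank}e'(z^\star)-l$. ∎

### 3.3 Affine Reformulations

For affine data, a reformulation that is too small fails already at local minimizers, and the failure is stable.

**Corollary 5.** Let $g,h,H,G$ be affine, and let BVC-LICQ hold at $x^\star\in X$. Consider a pure reformulation with affine $e,c,a,b,\pi$ such that $n_P<\beta(x^\star)$ or $N<D(x^\star)+\beta(x^\star)$. Then, for all $\xi$ in a nonempty open set, the reformulation with $f(x)=\|x-\xi\|^2$ has a local minimizer whose image is not weakly stationary.

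*Proof.* Let $\mathcal W(x)$ be the closed cone of gradients for which $x$ is weakly stationary. For affine data,

$$
\mathcal W(x')\subseteq\mathcal W(x)\quad\text{for all }x'\in X\text{ near }x. \tag{5}
$$

The set $Z$ is a finite union of polyhedra and satisfies (E). Near each of its points $z$ it agrees with $z+\mathcal T(Z,z)$, and only finitely many tangent cones occur.

Suppose that, for every linear $f$, all local minimizers have weakly stationary images. A limiting stationary point of a linear objective on $Z$ is a limit of local minimizers of that objective. Hence (5) gives (M).

To obtain (O), let $z$ and $i$ be as in that property. Lemma 2 gives points $y\in Z$ arbitrarily close to $z$ with $G_{ij}(\pi(y))>0$ for all $j$. If $H_i(\pi(y))=0$, then $y$ cannot be a local minimizer of $-H_i\circ\pi$. So points with $H_i\circ\pi>0$ accumulate at $z$, and (O) follows. This contradicts Theorem 4.

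Thus some $z$ locally minimizes $v^T\pi$ with $v\notin\mathcal W(x)$, where $x:=\pi(z)$. For a small closed ball $B$ around $z$, the point $x$ is the unique point of $\pi(Z\cap B)$ closest to $x-v$. As $\xi\to x-v$, the closest points $x_\xi$ tend to $x$.

Hoffman's error bound for linear systems [13], applied to the polyhedra through $z$, gives preimages $z_\xi\to z$. These are local minimizers. Since $x_\xi-\xi\to v$, inclusion (5) shows that $x_\xi$ is not weakly stationary for $\xi$ near $x-v$. ∎

### 3.4 Loss of MPCC-MFCQ

**Theorem 6.** Let BVC-LICQ hold at $x^\star\in X$ with $\beta(x^\star)\ge1$. A pure reformulation with property (S) violates MPCC-MFCQ at every preimage of $x^\star$ in $Z$, whatever its size.

*Proof.* Suppose that MPCC-MFCQ holds at a preimage $z^\star$. Include $e$ and the active members of pairs in a local coordinate system. Write each bi-active pair as $(\max(\tau_p,0),\max(-\tau_p,0))$. Locally, $Z$ becomes $\{(\tau,y)\mid c(\tau,y)\ge0\}$, where only active inequalities are kept.

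If there are such inequalities, we may assume that all of them increase strictly in $y_1$. Choose a small open box around the origin that has a slice $\{y_1=\text{const}\}$ on which $c>0$. The part $Z^\circ$ of the box where $c>0$ is then open, connected and locally dense in $Z$. Without active inequalities, let $Z^\circ$ be the box.

Fix $(i,j_0)\in\mathcal B(x^\star)$. The relatively open sets

$$
Z_+:=\{z\in Z\mid H_i(\pi(z))>0\},\qquad Z_-:=\{z\in Z\mid\min_jG_{ij}(\pi(z))<0\}
$$

are disjoint. Both meet $Z^\circ$, by (S) applied at $z^\star$ to $f=-H_i$ and to $f=G_{ij_0}$.

Removing the points where at least two $\tau_p$ vanish leaves a dense connected subset of $Z^\circ$. This subset must contain a boundary point $z$ of $Z_-$. At $\pi(z)$, block $i$ is undecided and some $G_{ij}$ is zero.

Where no $\tau_p$ vanishes, $Z^\circ$ is a smooth manifold, so the nonnegative function $H_i\circ\pi$ has zero derivative along it at its zeros. By (O), such points lie in $Z_+\cup Z_-$. Hence exactly one $\tau_p$ vanishes at $z$, and each of the two small half-balls $\pm\tau_p>0$ around $z$ lies in $Z_+$ or in $Z_-$. One lies in $Z_-$ by the choice of $z$, and the other lies in $Z_+$ by (O).

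On their interface we have $H_i\circ\pi=0$ and $G_{ij}\circ\pi\ge0$. Both derivatives at $z$ therefore vanish along the interface. So the derivative of $(H_i,G_{ij})\circ\pi$ maps $\mathcal T(Z,z)$ onto two rays, spanned by $(\alpha,\rho)$ with $\rho\ge0$ and by $(0,\rho')$.

Property (S) for $f=-H_i$ and $f=G_{ij}$ gives $\alpha>0$ and $\rho'<0$. But then $z$ is B-stationary for $f=(\rho/\alpha)H_i-G_{ij}$, while $\pi(z)$ is not strongly stationary. ∎

## 4 A Lower Bound with Penalty Terms

A penalty can steer the auxiliary variables away from artificial solutions. We show that it saves no variables if quadratic growth, which underlies second-order sufficient conditions, is to be inherited. No stationarity property is assumed here.

A *section* is a map $\sigma$ from a neighborhood of $x^\star$ in $X$ to $Z$ with $\pi\circ\sigma=\mathrm{id}$ and $\vartheta\circ\sigma=0$. If every $x\in X$ has a unique preimage in $Z$ with $\vartheta=0$, then the section is locally bounded and has a closed graph, so it is continuous.

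**Theorem 7.** Let BVC-LICQ hold at $x^\star\in X$. Let a reformulation have a continuous section $\sigma$, and put $z^\star:=\sigma(x^\star)$. Suppose that $e,c,a,b$ are affine or that MPCC-LICQ holds at $z^\star$. Suppose further that, for some $\eta>0$,

$$
\|\pi(z)-x^\star\|^2+\vartheta(z)\ge\eta\|z-z^\star\|^2\quad\text{for all }z\in Z\text{ near }z^\star. \tag{6}
$$

Then $N\ge D(x^\star)+\beta(x^\star)+\operatorname{rank}e'(z^\star)$.

*Proof.* **Step 1: linearization.** We use the chart of Lemma 1 for $x$. For $z$ we use a $C^2$ chart centered at $z^\star$ in which the active constraints are linear. This only changes the constant $\eta$. We work in the subspace $\{e=0\}$, whose dimension is $N':=N-\operatorname{rank}e'(z^\star)$.

Near the origin, $Z$ agrees with a cone

$$
K=\{z\in P\mid R(z)=0\}.
$$

Here $P$ is the polyhedral cone obtained by dropping complementarity for the bi-active pairs, and $R$ is the quadratic form $\sum a_pb_p$ over these pairs. Put $A:=\pi'(0)$, so that $AK\subseteq V$. Define

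$$
Q(z):=\tfrac12z^T\nabla^2\vartheta(0)z,\qquad C:=\{z\in K\mid\vartheta'(0)z=0\},\qquad T:=\{z\in C\mid Q(z)=0\}.
$$

The origin minimizes $\vartheta$ on $Z$. Hence $\vartheta'(0)z\ge0$ on $K$ and $Q\ge0$ on $C$. Condition (6) gives $\|\sigma(x)\|=O(\|x\|)$ and

$$
\|Az\|^2+Q(z)\ge\eta\|z\|^2\quad\text{on }C. \tag{7}
$$

Let $x^k\to x$ in $V$ and $t_k\downarrow0$. The sequence $z^k:=\sigma(t_kx^k)/t_k\in K$ is bounded, and

$$
0=t_k\vartheta'(0)z^k+t_k^2Q(z^k)+o(t_k^2).
$$

Every cluster point $z$ therefore satisfies $Az=x$, $\vartheta'(0)z=0$ and $Q(z)\le0$, so it lies in $T$. In particular $AT=V$.

**Step 2: a subspace on which $Q$ and $R$ vanish.** The set $C$ is a finite union of polyhedral cones. Let $z\in T$ lie in the relative interior of a face of one of them. Then $z$ locally minimizes $Q$ on the span of this face. So $Q$ is positive semidefinite there, and its zeros in the face form a convex cone.

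Thus $T$ is a finite union of convex cones. Since $AT=V$, one of them has dimension at least $D:=D(x^\star)$. The forms $Q$ and $R$ vanish on its span. Let $E$ be a $D$-dimensional subspace of that span.

**Step 3: antipodal points.** Suppose that $N'-D<\beta:=\beta(x^\star)$. Choose a linear map $\Lambda$ into $\mathbb R^{\beta-1}$ with kernel $E$. The Borsuk–Ulam theorem [14] states that a continuous map from the sphere $S^{\beta-1}$ to $\mathbb R^{\beta-1}$ takes the same value at two antipodal points.

Apply it to $u\mapsto\Lambda\sigma(tu)$ on the unit sphere of $W$, and let $t\downarrow0$. Step 1 yields a unit vector $u\in W$ and points $z^\pm\in T$ with

$$
Az^\pm=\pm u,\qquad z^+-z^-\in E.
$$

By the parallelogram identity,

$$
Q(z^++z^-)=2Q(z^+)+2Q(z^-)-Q(z^+-z^-)=0,
$$

and the same holds for $R$. Hence $z^++z^-\in T\cap\ker A$, and (7) gives $z^-=-z^+$.

All linear forms defining $P$ therefore vanish at $z^+$, so $K+\mathbb Rz^+=K$. Choose $(i,j)\in\mathcal B(x^\star)$ with $u_{ij}\ne0$, and let $v\in V=AK$ be the coordinate vector of $H_i$. Then both points $v\pm u$ lie in $V$. One of them has $H_i=1$ and $G_{ij}<0$, which is impossible. ∎

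## 5 A Reformulation of Minimal Size

We use the standard description of a minimum by complementarity constraints. Fix a block, drop its index, and put $m:=n_G$ and $t_1:=G_1(x)$. With new variables $t_2,\dots,t_m,s$ we impose

$$
\begin{gathered}
0\le t_{j-1}-t_j\ \perp\ G_j(x)-t_j\ge0\qquad(j=2,\dots,m),\\
0\le s\ \perp\ t_m+s+H(x)\ge0,\qquad t_m+s\ge0,\qquad H(x)\ge0.
\end{gathered}
\tag{8}
$$

We keep the constraints $g$ and $h$, and let $\pi$ be the projection onto $x$.

**Theorem 8.** System (8) defines a pure reformulation with $n_P=n_Hn_G$ and $N=n+n_Hn_G$. The map $\pi:Z\to X$ is bijective with a locally Lipschitz inverse, so local minimizers correspond and (6) holds. If BVC-LICQ holds on $X$, then (E), (S) and (M) hold.

*Proof.* The system is equivalent to

$$
t_j=\min(G_1,\dots,G_j),\qquad s=\max(0,-t_m),\qquad H\ge0,\qquad sH=0.
$$

This proves the first two assertions. Because the inverse is Lipschitz, every tangent direction of $X$ lifts to one of $Z$, and Lemma 1 gives (S).

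The constraints are affine in the new variables and in the values of $g,h,H,G$. By the error bound for affine systems [11], these quantities lie within $O(\operatorname{res})$ of a solution of the affine system. The chart of Lemma 1 then gives $\operatorname{dist}(x,X)=O(\operatorname{res})$. The new variables are Lipschitz functions of the values, so (E) follows.

For (M), consider an M-stationary point. Denote the multipliers as follows:

- $(\nu_{j-1},\mu_j)$ for the pairs in the first line of (8);
- $(\alpha,\omega)$ for the last pair;
- $\xi,\zeta\ge0$ for the two inequalities.

Put $\nu_m:=\omega+\xi$ and $\mu_1:=\nu_1$. Then $\nabla G_j$ has coefficient $\mu_j$, and $\nabla H$ has coefficient $\omega+\zeta$. Stationarity in the new variables reads

$$
\alpha+\nu_m=0,\qquad\nu_j=\nu_{j-1}+\mu_j\quad(j=2,\dots,m).
$$

The numbers $\alpha$ and $\omega$ cannot both be positive. So $\nu_m\ne0$ implies $s=0$, $\omega=0$, $\nu_m=\xi>0$ and $t_m=0$.

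Downward induction now gives $\nu_j,\mu_j\ge0$ for all $j$. If $\mu_j>0$, then $\nu_j,\dots,\nu_m>0$, and hence $G_j=t_j=\dots=t_m=0$.

Finally, if $H>0$ or $t_m>0$, then $\omega=0$. The coefficient of $\nabla H$ is then $\zeta\ge0$, and it is zero when $H>0$. Thus $x$ is weakly stationary. ∎

At the origin of the model instance we have $\beta=n_Hn_G$ and $D=n$, and (8) is affine. The bounds therefore match.

**Corollary 9.** For the model instance, the pure reformulations satisfying (E), (S) and (M) have minimal size $n_P=n_Hn_G$ and $N=n+n_Hn_G$. The same value of $N$ is minimal among the reformulations that satisfy the assumptions of Theorem 7 at the origin.

## 6 Academic Examples

We use the model instance with one block of size $m\ge2$ and coordinates $(H,G)$. The lower bounds read $n_P\ge m$ and $N\ge2m+1$.

**Without the error bound.** The original description has no pairs and no new variables. It satisfies (S) by Lemma 1, and then (M) by (5). It also satisfies Guignard's condition [3], which therefore cannot replace (E).

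**Without (S).** Put $\psi(G):=\prod_j\max(G_j,0)^3$ and consider

$$
y(1-y)=0,\quad t\ge0,\quad yG_j+1-y\ge0,\qquad
\pi(y,t,G):=\big(ty+t(1-y)\psi(G),\,G\big).
$$

This is a pure reformulation with $n_P=0$ and $N=m+2$. It satisfies LICQ and hence (E).

For $y=1$ it describes the nonnegative orthant, whose KKT points are weakly stationary. For $y=0$ and $G>0$, the map $\pi$ is a local diffeomorphism onto $X$. At the remaining points we have $H=0$ and some $G_j\le0$, and stationarity means $\nabla_Gf=0$. So (M) holds.

**Without (M).** Let $w$ range over the standard simplex, abbreviate $\tau:=w^TG$, and impose

$$
\begin{gathered}
0\le s\perp\tau+s+H\ge0,\qquad\tau+s\ge0,\qquad H\ge0,\\
G_j+2s\ge0,\qquad2G_j+3s+H\ge\tau.
\end{gathered}
$$

The single pair gives two branches:

$$
\{s=0,\ H\ge0,\ G\ge0,\ 0\le\tau\le2G_j+H\}\quad\text{and}\quad\{H=0,\ s=-\tau\ge0,\ G_j\ge2\tau\}.
$$

Concentrating $w$ on a smallest entry of $G$ shows that this is a pure reformulation.

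Both branch systems satisfy MFCQ. Use the direction $(dH,dG)=(1,\mathbf 1)$ on the first and $(0,-\mathbf 1)$ on the second, and move $w$ slowly toward the barycenter. At each point the residual of one of the branch systems is $O(\operatorname{res})$, so (E) holds.

To check (S), assume first that $(H,\min_jG_j)\ne(0,0)$. If a constraint $\tau\le2G_j+H$ or $2\tau\le G_j$ of the current branch is active, then $\tau>\min_jG_j$. Moving $w$ toward a smallest entry then relaxes these constraints at any desired rate. Hence every tangent direction of $X$ lifts to $Z$, and Lemma 1 applies.

If $H=\min_jG_j=0$, then $\tau=s=0$. With $w$ fixed, the directions $(1,0)$ and $(0,\pm v)$ are feasible for all $v$ near $\mathbf 1$. B-stationarity therefore forces $\partial_Hf\ge0$ and $\nabla_Gf=0$. So one pair suffices for (E) and (S).

**A flat penalty.** Take the constraints (1), which are affine and satisfy MPCC-LICQ. Put $r:=(r_0,\dots,r_m):=(s,G_1+s,\dots,G_m+s)$. For any $q>2$ define

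$$
\vartheta:=\prod_{j=0}^mr_j+\chi(r)^q,\qquad
\chi(r):=\begin{cases}\big(\sum_j1/r_j\big)^{-1}&\text{if }r>0,\\0&\text{otherwise.}\end{cases}
$$

For $r>0$ we have $\min r/(m+1)\le\chi\le\min r$, $\nabla\chi=O(1)$ and $\nabla^2\chi=O(1/\chi)$. Hence $\vartheta$ is $C^2$.

With $s(x):=\max(0,-G_1,\dots,-G_m)$ we have $\min r=s-s(x)$. So $s=s(x)$ is the unique section, it is Lipschitz, and (6) holds with $\|z-z^\star\|^q$ on the right. Since $N=m+2$, the exponent two in Theorem 7 cannot be increased.

This reformulation also satisfies (S) and (M). No point with $r>0$ is stationary, because $\vartheta$ has a positive derivative in $s$ there. At the other points, the Lipschitz section and Lemma 1 give (S).

At an M-stationary point, let $\lambda_j$ be the multiplier of $r_j$. Then

$$
\partial f/\partial G_j=\lambda_j-\partial\vartheta/\partial r_j\quad(j\ge1),\qquad\sum_{j=0}^m(\lambda_j-\partial\vartheta/\partial r_j)=0.
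$$

Suppose that $s>0$, so that the block is vanished. If exactly one entry of $r$ is zero, all other terms of the sum vanish. If several are zero, then $\nabla\vartheta=0$ and $\lambda\ge0$. In both cases $\nabla_Gf=0$.

Suppose that $s=0$. Then $\partial f/\partial G_j=\lambda_j\ge0$, with equality for inactive $G_j$. If moreover $G>0$, then $\lambda_0=\prod_jG_j>0$, so the multiplier of $H$ is nonnegative.

This proves (M). Theorems 4 and 6 therefore do require the reformulation to be pure.

## 7 Conclusion

Under BVC-LICQ, sharing a controlling constraint brings no worst-case saving in either of the two settings studied here. A pure reformulation with properties (E), (S) and (M) needs one pair and one variable per vanishing constraint. With a penalty, the variables are still needed if the constraints are affine or satisfy MPCC-LICQ, there is a continuous section, and quadratic growth is inherited. System (8) attains these bounds.

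The examples show how smaller reformulations escape the bounds: they lose the error bound, create artificial stationary points, or lose quadratic growth. This supports the decision in [3] to treat the blocks directly.
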